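# A sharp threshold for the Federated Expectation-Maximization algorithm on every mixture of linear regressions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The federated Expectation-Maximization (EM) algorithm fits a mixture of $K$ linear regressions to clients that each hold $n$ points from one component. Under Gaussian design, we show that every mixture with signal-to-noise ratio bounded below by a constant has its own critical sample size $n_*$. The local convergence rate of EM falls from one to zero within $O(\sqrt{n_*})$ points of $n_*$. The constants do not depend on $K$, the dimension or the maximum separation, and the order of the width is optimal. Above the window, EM contracts at an exponentially small rate, up to the statistical error of an oracle that knows the labels. Below it, EM can take exponentially many iterations, and every estimator needs exponentially more clients than the oracle. The proof rests on a general theorem: every increasing, rotation-invariant property of $n$ Gaussian observations has a threshold of width $O(\sqrt n)$. In particular, the phase transition for a random subspace to miss a convex cone remains sharp when the cone is replaced by an arbitrary Borel set.

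**Keywords:** Federated learning, EM algorithm, convergence rate, sharp threshold, Gaussian isoperimetry.

## 1. Introduction

Clients in a federated system rarely share one data distribution. A standard model of this heterogeneity is the federated mixture of linear regressions (FMLR), in which each client draws all of its $n$ observations from one of $K$ unknown regressions. The EM algorithm (Dempster, Laird and Rubin, 1977) suits this model well. Clients weigh the candidate regressions against their own data, and the server solves $K$ weighted least squares problems.

Tao, Chandak and Kulkarni (2024) gave conditions under which a well-initialized federated EM algorithm needs only a constant number of iterations. They assume $n\gtrsim\log K$ and a signal-to-noise ratio (SNR) of order at least $\sqrt K$, and their bounds grow with the largest distance $\Delta_{\max}$ between components. They conjecture that the speed comes from the ease of identifying a label shared by $n$ points. They leave open whether their SNR condition is tight, and what the minimax dependence on the parameters is.

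Conditions on $K$ and the SNR alone cannot settle these questions, since two mixtures with the same values can behave very differently. We therefore ask: *for a given mixture, how many points per client make federated EM fast, and what happens with fewer?*

### 1.1 Our contributions

Let $n_*$ be the least $n$ at which, for every component, the E-step at the true parameters gives a client's own component an expected weight of at least one half.

- The local rate of EM passes from nearly one to nearly zero in the window $n_*\pm O(\sqrt{n_*})$ (Theorem 4.2). This holds for every arrangement of the regression vectors.
- Above the window, EM contracts rapidly to the oracle error (Theorem 4.3). Below it, EM stalls and no estimator matches the oracle (Theorem 4.4). Identification of the labels is thus both necessary and sufficient for fast convergence.
- An explicit count of neighbors determines $n_*$ within a factor $4+o(1)$, and within $1+o(1)$ at high SNR (Theorem 4.6).
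- Every increasing, rotation-invariant event of a Gaussian sample has a sharp threshold (Theorem 4.7). This is our main tool, and it also gives a sharp phase transition for every nonconvex recovery program with noiseless Gaussian measurements (Corollary 4.8).

Section 2 reviews earlier work and Section 3 defines the model. Section 4 states the results, Section 5 works out examples, and Section 6 lists open questions. The proofs are in the appendices.

## 2. Related Work

**Mixture Models and EM Algorithm:** For $n=1$, Balakrishnan, Wainwright and Yu (2017) proved local convergence with two components. Kwon and Caramanis (2020) treated $K$ components at an SNR of order $K$, up to logarithms. Reisizadeh, Gatmiry and Ozdaglar (2023) obtained a constant number of iterations in the symmetric two-component federated model. The closest work to ours is its extension to general $K$ by Tao, Chandak and Kulkarni (2024). All of these results are sufficient conditions.

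Other algorithms for grouped data appear in Ghosh et al. (2020) and Kong et al. (2020a,b). Diakonikolas and Kane (2025) and Cao, Qi and Wang (2026) give polynomial-time moment methods for $n=1$. These are compatible with our lower bound, because $n_*=O(\log K)$ and so the loss we prove is at most polynomial in $K$.

**Sharp Thresholds:** The idea that symmetry forces a narrow threshold is due to Friedgut and Kalai (1996) and Bourgain and Kalai (1997), who studied permutation groups. Tillich and Zémor (2004) used Gaussian isoperimetry to obtain a threshold in the noise level for any Euclidean code. Our parameter is the number of observations, and the new step is to compare the deletion of one observation with a small Gaussian perturbation of all of them.

For random linear measurements, Amelunxen, Lotz, McCoy and Tropp (2014) proved a sharp transition for every convex cone. The bound of Gordon (1988) applies to general sets, but is one-sided without convexity. In Bayesian regression, transitions are known for product priors (Reeves and Pfister, 2019; Barbier et al., 2020) and sparse priors (Reeves, Xu and Zadik, 2019). We know of no earlier result that covers arbitrary sets.

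## 3. Problem Setup and EM Algorithm

### 3.1 The FMLR model

Fix distinct vectors $\theta_1^*,\dots,\theta_K^*\in\mathbb R^d$, with $K\ge2$. There are $m$ independent clients. Each has a hidden label $Z$, uniform on $[K]$, and observes $X\in\mathbb R^{n\times d}$ and $Y=X\theta_Z^*+\varepsilon$.

**Assumption 3.1 (Gaussian model).** The entries of $X$ are independent $\mathcal N(0,1)$ variables, and $\varepsilon\sim\mathcal N(0,\sigma^2I_n)$ with $\sigma>0$ known. The variables $Z$, $X$ and $\varepsilon$ are independent.

### 3.2 Notation

- $\Delta_{\min}$ and $\Delta_{\max}$ are the smallest and largest distances between two components, and $\mathrm{SNR}=\Delta_{\min}/\sigma$.
- $0=\Delta_{k,1}<\Delta_{k,2}\le\dots\le\Delta_{k,K}$ are the ordered distances from $\theta_k^*$ to the $K$ components.
- $\mathbb P_k$ and $\mathbb E_k$ denote probability and expectation given $Z=k$.
- $\|\cdot\|$ is the Euclidean norm, $\|\cdot\|_q$ is the $L^q$ norm, and $D(\theta)=\max_k\|\theta_k-\theta_k^*\|$.
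- $\phi$ and $\Phi$ are the standard normal density and distribution function.

### 3.3 EM Algorithm

Given $\theta=(\theta_1,\dots,\theta_K)$, the E-step computes
$$w_k(\theta)=\frac{\exp(-\|Y-X\theta_k\|^2/2\sigma^2)}{\sum_l\exp(-\|Y-X\theta_l\|^2/2\sigma^2)}.$$
The population M-step returns
$$M_k(\theta)=\mathbb E[w_k(\theta)X^\top X]^{-1}\,\mathbb E[w_k(\theta)X^\top Y].$$
The empirical M-step $\widehat M$ replaces both expectations by averages over the clients.

Write $w_k^*=w_k(\theta^*)$ and $a_k(n)=\mathbb E_k[w_k^*]$. Let $J$ be the Jacobian of $M$ at $\theta^*$. Its spectral radius $\rho_n$ is the *local convergence rate* of EM.

**Proposition 3.2 (Local rate).** Under Assumption 3.1, $M(\theta^*)=\theta^*$, and $J$ is symmetric with eigenvalues in $[0,1]$. The Fisher information of one client is $\frac{n}{K\sigma^2}(I-J)$. Each $a_k(n)$ is nondecreasing in $n$ and tends to one. With $a=\min_ka_k(n)$,
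$$1-3\sqrt a\le\rho_n\le6\sqrt{1-a}.$$

The information identity is the missing information principle of Dempster, Laird and Rubin (1977). It shows that $1/(1-\rho_n)$ is both the time scale of EM and the largest factor by which hiding the labels inflates the Cramér–Rao bound.

## 4. Main Results

We need only a constant lower bound on the SNR, which may be small.

**Assumption 4.1 (Separation).** $\mathrm{SNR}\ge s_0$ for a fixed $s_0>0$.

Assumptions 3.1 and 4.1 are in force up to Theorem 4.6. The letters $c$ and $C$ denote positive constants that depend only on $s_0$. Define
$$n_k=\min\{n\ge1:a_k(n)\ge\tfrac12\},\qquad n_*=\max_kn_k,\qquad u=\frac{(n-n_*)^2}{\max(n,n_*)}.$$

**Theorem 4.2 (Sharp threshold).** For every $k\in[K]$ and $n\ge1$,
$$\big|a_k(n)-\mathbf 1\{n\ge n_k\}\big|\le C\exp\Big(-c\,\frac{(n-n_k)^2}{\max(n,n_k)}\Big).$$
Consequently,
$$\rho_n\le Ce^{-cu}\quad\text{if }n\ge n_*,\qquad\qquad\rho_n\ge1-Ce^{-cu}\quad\text{if }n<n_*.$$

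When $n_*$ is large, a vanishing relative increase in the data per client therefore takes EM from stalling to converging almost at once. Proposition 5.1 shows that the width $\sqrt{n_*}$ cannot be reduced in general.

The next two theorems extend this dichotomy to the nonlinear iteration and to finitely many clients.

**Theorem 4.3 (Above the threshold).** Suppose $n>n_*$ and $u\ge C\log n$. Let $\theta$ satisfy $D(\theta)\le c\sigma u/n$.

1. The population update satisfies $D(M(\theta))\le e^{-cu}D(\theta)$.
2. Let $\delta\in(0,1/2)$, $m\ge CK\log(K/\delta)$ and $mn\ge CKd$. If $\theta$ is independent of the clients' data, then with probability at least $1-\delta$,
$$D(\widehat M(\theta))\le e^{-cu}D(\theta)+C\sigma\sqrt{\frac{K(d+\log(K/\delta))}{mn}}.$$

The last term is the error rate of least squares with all labels revealed. One round attains it whenever $mn\le Kd\,e^{2cu}$.

**Theorem 4.4 (Below the threshold).** Suppose $n<n_*$ and $u\ge C\log n_*$. Choose $k$ with $n_k=n_*$. Obtain $\theta'$ from $\theta^*$ by moving $\theta_k^*$ a distance $D$ in any direction, where $0<D\le c\sigma u/n_*$.

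1. The population EM iterates started at $\theta'$ satisfy $\|\theta_k^{(T)}-\theta_k^*\|\ge D/2$ for all $T\le e^{cu}$.
2. Let $m\le Ke^{cu}\sigma^2/D^2$. For every estimator of the $k$-th component, the error is at least $D/2$ with probability at least $1/4$ under one of the two models $\theta^*$ and $\theta'$.

For comparison, an oracle with the labels distinguishes these two models from $O(K+K\sigma^2/(nD^2))$ clients.

**Corollary 4.5 (Number of iterations).** Let $\eta\in(0,1)$, $n_*\ge C\eta^{-2}\log(2/\eta)$ and $D_0=c\eta^2\sigma$.

1. If $n\ge(1+\eta)n_*$, population EM started with error at most $D_0$ has error at most $D_0e^{-c\eta^2nT}$ after $T$ iterations.
2. If $n\le(1-\eta)n_*$, there is a start with error $D_0$ from which the error stays at least $D_0/2$ for $e^{c\eta^2n_*}$ iterations.

We next locate the threshold. The relevant quantity measures how quickly neighbors accumulate around a component, relative to the noise:
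$$\mathfrak d(\sigma)=\max_{k\in[K]}\ \max_{2\le j\le K}\ \frac{2\log j}{\log(1+\Delta_{k,j}^2/\sigma^2)}.$$

**Theorem 4.6 (Location of the threshold).**
$$\mathfrak d(\sigma)-C\sqrt{\mathfrak d(\sigma)}\ \le\ n_*\ \le\ \mathfrak d(2\sigma)+C\log(2+\mathfrak d(2\sigma)).$$
Moreover,
$$\frac{\mathfrak d(2\sigma)}{\mathfrak d(\sigma)}\le\min\Big\{4,\ 1+\frac{\log4}{\log(1+\mathrm{SNR}^2/4)}\Big\}.$$

Since $\mathfrak d(2\sigma)\le2\log K/\log(1+\mathrm{SNR}^2/4)$, the condition $\mathrm{SNR}\gtrsim\sqrt K$ forces $n_*=O(1)$. Once $n\ge C\log K$, a constant SNR is enough for fast local convergence.

The theorem also limits the harm that separation can do. The quantity $\mathfrak d$ cannot increase when pairwise distances grow. Spreading the components apart can therefore raise a large $n_*$ by at most a factor $4+o(1)$, however large $\Delta_{\max}$ becomes.

Uniformity in $\Delta_{\max}$ is the main difficulty in Theorem 4.2. The direct Lipschitz bounds on the log-weights grow with $\Delta_{\max}/\sigma$, so Gaussian concentration does not give it. We use the following theorem, which assumes no smoothness or convexity.

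**Theorem 4.7 (Rotation-invariant events have sharp thresholds).** Let $g_1,g_2,\dots$ be independent $\mathcal N(0,I_p)$ vectors, and let $G_n$ be the matrix with rows $g_1,\dots,g_n$. Let $A_n=\{G_n\in\mathcal A_n\}$, where $\mathcal A_n\subseteq\mathbb R^{n\times p}$ is Lebesgue measurable. Suppose that for every $n$:

1. $A_n\subseteq A_{n+1}$;
2. $U\mathcal A_n=\mathcal A_n$ for every orthogonal $n\times n$ matrix $U$.

Then there is a universal $c>0$ such that, for all $1\le n\le n'$,
$$\mathbb P(A_n)\,\big(1-\mathbb P(A_{n'})\big)\le\exp\Big(-c\,\frac{(n'-n)^2}{n'}\Big).$$

The events $\{\sum_{i\le n}g_{i1}^2\ge N\}$ show that the width is optimal. Invariance under permutations of the rows would not suffice: the event that some row lies in a fixed set of probability $1/N$ has a threshold of width $N$.

**Corollary 4.8 (Phase transition without convexity).** Let $\mathcal T\subseteq\mathbb R^d\setminus\{0\}$ be any Borel set. Let $P_n$ be the probability that the kernel of an $n\times d$ standard Gaussian matrix misses $\mathcal T$. Then, for a universal $c>0$ and all $1\le n<n'\le d$,
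$$P_n(1-P_{n'})\le\exp\Big(-c\,\frac{(n'-n)^2}{\min(n',d-n)}\Big).$$

To apply this, take a Borel function $f$, a signal $x_0$, and $\mathcal T=\{v\ne0:f(x_0+v)\le f(x_0)\}$. Then $P_n$ is the probability that $x_0$ is the unique minimizer of $f$ subject to $Xx=Xx_0$. The corollary thus covers $\ell_q$ penalties with $q<1$ and generative priors. For convex $f$, Amelunxen et al. (2014) obtain a width of this order and also locate the transition. The corollary gives the width only.

## 5. Examples

We illustrate the results with three families that can be analyzed directly. Throughout, $s>0$ is fixed.

**Proposition 5.1 (Orthogonal components).** Let the $\theta_k^*$ be orthogonal with norm $s\sigma$. Put $\mathsf I=\frac12\log(1+s^2)$ and $\mathsf V=s^2/(1+s^2)$. If $K\to\infty$ and $(n\mathsf I-\log K)/\sqrt{n\mathsf V}\to z\in\mathbb R$, then $a_k(n)\to\Phi(z)$. Hence
$$n_*=\frac{2\log K}{\log(1+\mathrm{SNR}^2/2)}+o(\sqrt{\log K}).$$
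If $z\ge3$, then $0<\liminf\rho_n\le\limsup\rho_n<1/4$.

The rate therefore stays away from both zero and one on a range of order $\sqrt{n_*}$.

**Proposition 5.2 (Hypercube).** Let the components be the $K=2^d$ points of $\{0,s\sigma\}^d$. Then $n_*=(2+o(1))\,d/\log_2d$ as $d\to\infty$.

Here the SNR is constant and $\Delta_{\max}/\Delta_{\min}=\sqrt d$, yet $o(\log K)$ points per client suffice.

Finally, for any mixture in $\mathbb R^d$, a volume comparison gives $j\le(1+2\Delta_{k,j}/\Delta_{\min})^d$. Theorem 4.6 then yields $n_*\le Cd$. In fixed dimension the threshold is bounded for all $K$.

## 6. Conclusions and future work

For every separated mixture of linear regressions with Gaussian design, three changes occur at the same sample size per client. The labels become identifiable, EM becomes fast, and the oracle error becomes attainable. Several questions remain.

- **Exact location:** At bounded SNR, our explicit bounds on $n_*$ can differ by a factor of up to four.
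- **Initialization:** Our results are local. The basin has radius of order $\sigma$, which at high SNR is smaller than the radius of order $\Delta_{\min}$ in Tao, Chandak and Kulkarni (2024). Iterating our empirical bound also requires fresh clients in each round.
- **Other designs:** Theorem 4.7 depends on rotation invariance. We do not know which non-Gaussian designs have an equally sharp threshold for every mixture.

## Appendix A. Proofs for Section 3

In all appendices we rescale so that $\sigma=1$. Write $r_l=Y-X\theta_l^*$, and let $p_l$ be the density of $Y$ given $X$ and $Z=l$. When $k$ is fixed, put $v_l=\theta_l^*-\theta_k^*$, so that $r_l=\varepsilon-Xv_l$ under $\mathbb P_k$. Bayes' rule gives, for integrable $F(X,Y)$,
$$K\,\mathbb E[w_k^*F]=\mathbb E_k[F].\tag{A.1}$$

### A.1 Proof of Proposition 3.2

We have
$$M_k(\theta)-\theta_k^*=\mathbb E[w_k(\theta)X^\top X]^{-1}\mathbb E[w_k(\theta)X^\top r_k].$$
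At $\theta^*$, identity (A.1) shows that the two expectations are $nI/K$ and $0$. So $\theta^*$ is a fixed point.

For a direction $e=(e_1,\dots,e_K)$, put $\zeta_l=r_l^\top Xe_l$. The derivative of $w_k$ at $\theta^*$ in this direction is $w_k^*(\zeta_k-\sum_lw_l^*\zeta_l)$. The derivatives are locally dominated by polynomials in the data, so we may differentiate under the expectation. For a second direction $e'$, with corresponding $\zeta'$,
$$e'^\top Je=\frac Kn\,\mathbb E\Big[\sum_lw_l^*\zeta_l'\zeta_l-\Big(\sum_lw_l^*\zeta'_l\Big)\Big(\sum_lw_l^*\zeta_l\Big)\Big].$$
The bracket is a covariance, so $J$ is symmetric and positive semidefinite. The score in direction $e$ is $\sum_lw_l^*\zeta_l$, and $\mathbb E_l\zeta_l^2=n\|e_l\|^2$. This gives the information identity and $J\preceq I$.

For $e'=e$, the bracket equals
$$\sum_{k<l}w_k^*w_l^*(\zeta_k-\zeta_l)^2\le2\sum_kw_k^*(1-w_k^*)\zeta_k^2.$$
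Also $\mathbb E_k\zeta_k^4=3n(n+2)\|e_k\|^4\le9n^2\|e_k\|^4$. By (A.1) and Cauchy–Schwarz, $e^\top Je\le6\sqrt{1-a}\,\|e\|^2$. Taking instead a unit vector $e$ supported on block $k$ gives
$$\rho_n\ge\frac1n\mathbb E_k[(1-w_k^*)\zeta_k^2]\ge1-3\sqrt{a_k(n)}.\tag{A.2}$$

The posterior probability $w_k^*$ is a martingale in $n$, so $a_k(n)=K\,\mathbb E[(w_k^*)^2]$ is nondecreasing. For $l\ne k$ we have $w_l^*\le p_l/(p_k+p_l)\le\frac12\sqrt{p_l/p_k}$. Since $\mathbb E_k\sqrt{p_l/p_k}=\mathbb Ee^{-\|Xv_l\|^2/8}$,
$$1-a_k(n)\le\frac12\sum_{l\ne k}\big(1+\|v_l\|^2/4\big)^{-n/2},\tag{A.3}$$
which tends to zero. ∎

## Appendix B. Proofs for Section 4

The proof of Theorem 4.7, in B.6, does not use any of the results on EM.

### B.1 Proof of Theorem 4.2

Fix $k$ and $1\le n\le n'$, and put $t=n'-n$. We claim that
$$a_k(n)\big(1-a_k(n')\big)\le Ce^{-ct^2/n'}.\tag{B.1}$$
We may assume $t\ge1$. Set
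$$\kappa=\frac12\Big(\log(1+s_0^2)+\frac1{1+s_0^2}-1\Big)>0,\qquad\omega=\min\Big(\frac\kappa{10},\frac12\Big).$$
Let $\bar n=n+\lfloor\omega t\rfloor$ and $b=n'-\bar n\ge t/2$. For $j\le n'$, the usual chi-square bound gives
$$\mathbb P(|\chi_j^2-j|\ge\omega t)\le2e^{-\omega^2t^2/8n'}.\tag{B.2}$$

Work under $\mathbb P_k$, and let a superscript $(j)$ denote the first $j$ observations. Define
$$S_j=\sum_{l\ne k}e^{-\|r_l^{(j)}\|^2/2},\qquad O_j=e^{\|\varepsilon^{(j)}\|^2/2}S_j,\qquad A_j=\{S_j\le e^{-n/2+\omega t}\}.$$
With $j$ observations, $w_k^*=1/(1+O_j)$.

The matrix $[X^{(j)},\varepsilon^{(j)}]$ is standard Gaussian. Each $\|r_l^{(j)}\|$ is nondecreasing in $j$, and is unchanged when this matrix is multiplied on the left by an orthogonal matrix. The level defining $A_j$ does not depend on $j$. Theorem 4.7 therefore applies, and gives
$$\mathbb P_k(A_n)\,\mathbb P_k(A_{\bar n}^c)\le Ce^{-ct^2/n'}.\tag{B.3}$$

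**Bounding $a_k(n)$.** If $A_n$ fails and $\|\varepsilon^{(n)}\|^2\ge n-\omega t$, then $O_n\ge e^{\omega t/2}$. By (B.2) and $t\ge t^2/n'$,
$$a_k(n)\le\mathbb P_k(A_n)+Ce^{-ct^2/n'}.\tag{B.4}$$

**Bounding $1-a_k(n')$.** Condition on the first $\bar n$ observations and on all the noise variables. Let $\tilde X,\tilde\varepsilon$ be the last $b$ rows. Consider the event
$$A_{\bar n}\cap\{\|\tilde\varepsilon\|^2\ge b-\omega t\}\cap\{\|\varepsilon^{(n')}\|^2\le n'+\omega t\}.$$
For $l\ne k$ put $x=1+\|v_l\|^2\ge1+s_0^2$. The function $\log x+1/x$ increases on $[1,\infty)$, so on this event
$$\mathbb E_{\tilde X}\,e^{-\|\tilde\varepsilon-\tilde Xv_l\|^2/2}=x^{-b/2}e^{-\|\tilde\varepsilon\|^2/2x}\le e^{-b/2-\kappa b+\omega t/2}.$$
Summing over $l$ gives
$$\mathbb E_{\tilde X}O_{n'}\le\exp\Big(\frac{\bar n-n}2+2\omega t-\kappa b\Big)\le e^{-\kappa t/4}.$$
Since $1-w_k^*\le O_{n'}$, inequality (B.2) yields
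$$1-a_k(n')\le\mathbb P_k(A_{\bar n}^c)+Ce^{-ct^2/n'}.\tag{B.5}$$

**Final bound.** Multiplying (B.4) by (B.5) and using (B.3) proves (B.1). For $n\ge n_k$, apply (B.1) to the pair $(n_k,n)$ and use $a_k(n_k)\ge1/2$. For $n<n_k$, apply it to $(n,n_k-1)$ and use $a_k(n_k-1)<1/2$. The shift by one changes only the constants. The bounds on $\rho_n$ follow from Proposition 3.2. ∎

### B.2 Proof of Theorem 4.3

Write $D=D(\theta)$ and $\theta_l=\theta_l^*+De_l$, with $\|e_l\|\le1$. Since $u\le n$, we may assume $D\le1/256$. Put
$$\xi_l=D\,r_l^\top Xe_l-\tfrac12D^2\|Xe_l\|^2,\qquad V_l=\|r_l\|^2+\|Xe_l\|^2,$$
so that $|\xi_l|\le DV_l$.

Fix $k$. Under $\mathbb P_k$, draw an auxiliary label $Z'$ with conditional probabilities $(w_l^*)_l$ given the data, and set $V=V_k+V_{Z'}$. Then
$$R:=\frac{w_k(\theta)}{w_k^*}=\frac1{\mathbb E_k[e^{\xi_{Z'}-\xi_k}\mid X,Y]}.$$
Jensen's inequality bounds $R$ from above, and $1/x\ge2-x$ bounds it from below. Together they give
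$$|R-1|\le\mathbb E_k\big[e^{|\xi_{Z'}-\xi_k|}-1\mid X,Y\big]\le\mathbb E_k\big[\mathbf 1\{Z'\ne k\}\,DVe^{DV}\mid X,Y\big].\tag{B.6}$$

**Moments of $V$.** Let $H=\sum_l\exp(-\|r_l\|^2/4+\|Xe_l\|^2/4)$. In each row, the coordinates of $r_l$ and $Xe_l$ are jointly Gaussian. Their variances are $x=1+\|v_l\|^2$ and some $y\le1$; call their covariance $z$. That row contributes the factor
$$\big[(1+x/2)(1-y/2)+z^2/4\big]^{-1/2}\le2x^{-1/2}$$
to the expectation of the $l$-th term. By Lemma C.2,
$$\mathbb E_kH\le2^n\sum_l(1+\|v_l\|^2)^{-n/2}\le e^{Cn}.$$

Since $w_l^*\le e^{(\|\varepsilon\|^2-\|r_l\|^2)/2}$, Jensen's inequality gives
$$\sum_lw_l^*e^{V_l/32}\le\Big(\sum_lw_l^*e^{V_l/4}\Big)^{1/8}\le e^{V_k/16}H^{1/8}.$$
We also have $\mathbb E_ke^{V_k/4}\le2^n$. By Hölder's inequality,
$$\mathbb E_ke^{V/32}\le\big(\mathbb E_ke^{3V_k/28}\big)^{7/8}(\mathbb E_kH)^{1/8}\le e^{Cn}.$$
It follows that $\|V\|_8\le Cn$ and $\mathbb E_ke^{8DV}\le e^{CDn}$.

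Now $\mathbb P_k(Z'\ne k)=1-a_k(n)$. By (B.6), Hölder's inequality and Theorem 4.2,
$$\beta:=\|R-1\|_{L^2(\mathbb P_k)}\le CDn\,e^{CDn}(1-a_k(n))^{1/4}\le C_1Dn\,e^{C_1Dn-c_1u}.$$
Choose the constants in the hypotheses so that $C_1Dn\le c_1u/4$ and $100C_1n\le e^{c_1u/4}$. Then
$$\beta\le e^{-c_1u/2}D/100.\tag{B.7}$$

**Population update.** By (A.1), $K\,\mathbb E[w_k(\theta)F]=\mathbb E_k[RF]$. For every unit vector $s$,
$$|\mathbb E_k[R\,\varepsilon^\top Xs]|\le\beta\sqrt n,\qquad\mathbb E_k[R\|Xs\|^2]\ge n-\sqrt3\,\beta n\ge n/2.$$
Hence $\|M_k(\theta)-\theta_k^*\|\le2\beta/\sqrt n$, which proves part 1.

**Empirical update.** Let $\mathbb Q$ have density $R/\mathbb E_kR$ with respect to $\mathbb P_k$. This density has $L^2$ norm at most $2$. For a unit vector $s$, let $F$ be either $r_k^\top Xs$ or $\|Xs\|^2-n$.

Under $\mathbb P_k$, the variable $F$ is a sum of $n$ independent centered sub-exponential terms, so $\|F\|_q\le C(\sqrt{nq}+q)$ for all $q\ge1$. By Cauchy–Schwarz the same bound holds under $\mathbb Q$, with a larger $C$, and $\bar F=\mathbb E_{\mathbb Q}F$ satisfies $|\bar F|\le2\beta\sqrt n$. These moment bounds imply
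$$\log\mathbb E_{\mathbb Q}e^{\lambda(F-\bar F)}\le C_2\lambda^2n\qquad\text{for }|\lambda|\le c_2$$
(Boucheron, Lugosi and Massart, 2013, Theorem 2.3).

For $w\in[0,1]$, convexity gives $e^{wx}\le1+w(e^x-1)$. Take $x=\lambda(F-\bar F)-C_2\lambda^2n$. Then
$$\mathbb E\,e^{w_k(\theta)x}\le1+\frac{\mathbb E_kR}{K}\big(\mathbb E_{\mathbb Q}e^x-1\big)\le1.\tag{B.8}$$

Set $\Lambda=d\log9+\log(8K/\delta)$ and $\lambda=\sqrt{K\Lambda/(mn)}$. The hypotheses make $\lambda$ smaller than any prescribed constant. Let a superscript $j$ index the clients, and put $W=\sum_jw_k^j(\theta)$. By Chernoff's bound, $W\ge m/2K$ for all $k$, outside an event of probability $\delta/2$.

Apply Markov's inequality and (B.8), with $\pm\lambda$, to both choices of $F$, every $k$, and every $s$ in a $1/4$-net of the sphere of size at most $9^d$. With total probability at least $1-\delta$,
$$\Big|\sum_jw_k^j(\theta)F^j\Big|\le(2\beta\sqrt n+C_2\lambda n)W+\frac\Lambda\lambda\le(2\beta+C\lambda)\,nW.$$
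Passing from the net to the sphere costs at most a factor $2$. Therefore
$$\sum_jw_k^j(\theta)X^{j\top}X^j\succeq\frac{nW}2I,\qquad\Big\|\sum_jw_k^j(\theta)X^{j\top}r_k^j\Big\|\le2(2\beta+C\lambda)\,nW.$$
So $\|\widehat M_k(\theta)-\theta_k^*\|\le8\beta+C\lambda$, and (B.7) proves part 2. ∎

### B.3 Proof of Theorem 4.4

**Bounding the divergence.** Let $P_\theta$ be the law of one client's data under parameter $\theta$. Write $\theta_k'=\theta_k^*+De_k$, and define $\xi_k$ and $V_k$ as in B.2. Then
$$y:=\frac{dP_{\theta'}}{dP_{\theta^*}}=1+w_k^*(e^{\xi_k}-1)\ge\min(1,e^{\xi_k}).$$
Using $y-1-\log y\le(y-1)^2/y$ and (A.1),
$$K\cdot\mathrm{KL}(P_{\theta^*}\|P_{\theta'})\le\mathbb E_k\Big[w_k^*\frac{(e^{\xi_k}-1)^2}{y}\Big]\le\mathbb E_k\big[w_k^*\xi_k^2e^{2|\xi_k|}\big].$$
Here $|\xi_k|\le DV_k$ and $V_k\sim\chi_{2n}^2$. By Cauchy–Schwarz, the right side is at most $C\sqrt{a_k(n)}\,D^2n^2e^{CDn}$. Applying Theorem 4.2 and choosing the constants as for (B.7), we obtain
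$$\mathrm{KL}(P_{\theta^*}\|P_{\theta'})\le\frac{\gamma D^2}K,\qquad\gamma=\frac{e^{-cu}}{768}.\tag{B.9}$$

**Any estimator.** If $m\le Ke^{cu}/D^2$, the divergence between the two $m$-client laws is at most $1/2$. By Pinsker's inequality, the two error probabilities of any test sum to at least $1/2$. An estimate with error below $D/2$ identifies the correct model, so part 2 follows.

**The EM iterates.** Put $\mathcal K(\theta)=\mathrm{KL}(P_{\theta^*}\|P_\theta)$. An EM step raises the expected log-likelihood by at least the increase in the M-step objective. That objective is quadratic, so
$$\mathcal K(\theta)-\mathcal K(M(\theta))\ge\frac12\sum_l\mathbb E\big[w_l(\theta)\|X(M_l(\theta)-\theta_l)\|^2\big].\tag{B.10}$$
In particular, every iterate $\theta$ satisfies $\mathcal K(\theta)\le\gamma D^2/K\le1/(48K)$.

For such a $\theta$ and a unit vector $s$, let $f=w_k(\theta)\mathbf 1\{\|Xs\|^2\ge n/2\}$, which takes values in $[0,1]$. By Bayes' rule and the Paley–Zygmund inequality,
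$$\mathbb E_{P_\theta}f=\frac{\mathbb P(\chi_n^2\ge n/2)}K\ge\frac1{12K}.$$
The triangle inequality in $L^2$ and the bound $\int(\sqrt{dP_{\theta^*}}-\sqrt{dP_\theta})^2\le\mathcal K(\theta)$ give
$$\sqrt{\mathbb Ef}\ge\sqrt{\mathbb E_{P_\theta}f}-\sqrt{\mathcal K(\theta)}\ge(48K)^{-1/2}.$$
Hence $\mathbb E[w_k(\theta)X^\top X]\succeq\frac n{96K}I$ along the whole trajectory. Summing (B.10) over the iterations and using (B.9),
$$\sum_{i\ge0}\|\theta_k^{(i+1)}-\theta_k^{(i)}\|^2\le192\gamma D^2.$$
By Cauchy–Schwarz, $\|\theta_k^{(T)}-\theta_k'\|\le D\sqrt{192\gamma T}$. This is at most $D/2$ for $T\le e^{cu}$, which proves part 1. ∎

### B.4 Proof of Corollary 4.5

In the first case $u\ge\eta^2n/4$, and in the second $u\ge\eta^2n_*$. The lower bound on $n_*$ ensures $u\ge C\log\max(n,n_*)$. Iterate part 1 of Theorem 4.3 in the first case, and apply part 1 of Theorem 4.4 in the second. ∎

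### B.5 Proof of Theorem 4.6

Lemma C.2 gives
$$\log j\le\frac{n_*}2\log(1+\Delta_{k,j}^2)+C\sqrt{n_*}.$$
Since $\Delta_{k,j}\ge s_0$ for $j\ge2$, we get $\mathfrak d(1)\le n_*+C\sqrt{n_*}$. This implies the lower bound.

For the upper bound, write $\mathfrak d=\mathfrak d(2)$, so that $(1+\Delta_{k,j}^2/4)^{\mathfrak d/2}\ge j$. If $n\ge\mathfrak d+1+b$ with $b\ge0$, then (A.3) gives
$$1-a_k(n)\le\frac12(1+s_0^2/4)^{-b/2}\sum_{j\ge2}j^{-1-1/\mathfrak d}\le\frac{\mathfrak d}2(1+s_0^2/4)^{-b/2}.$$
This is at most $1/2$ for $b=C\log(2+\mathfrak d)$.

The bound on the ratio follows from $\log(1+x)\le4\log(1+x/4)$ and $\log(1+x)\le\log4+\log(1+x/4)$. ∎

### B.6 Proof of Theorem 4.7

We use the following theorem of Borell (1985). Let $G,G'$ be jointly Gaussian standard vectors with cross-covariance $\alpha I$, where $0\le\alpha<1$. Let $\xi,\xi'$ be jointly Gaussian standard scalars with correlation $\alpha$. If $\mathbb P(G\in\mathcal A)=\Phi(z)$, then
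$$\mathbb P(G\in\mathcal A,\ G'\notin\mathcal A)\ge\mathbb P(\xi\le z<\xi').$$

Write $\pi_j=\mathbb P(A_j)$. We may assume $\pi_n>0$ and $\pi_{n'}<1$.

**The gain from one observation.** Fix $n<j\le n'$. Let $f=\mathbf 1_{A_j}$, with Hermite decomposition $f=\sum_hf_h$ by degree. The indicator of $A_{j-1}$ is a function of $G_{j-1}$, so
$$\pi_j-\pi_{j-1}=\mathbb E(f-\mathbf 1_{A_{j-1}})^2\ge\mathbb E\,\mathrm{Var}(f\mid G_{j-1}).$$
Put $\alpha=1-1/j$. Then
$$\frac h{3h+2j}\ge\frac15\min(1,h/j)\ge\frac15(1-\alpha^h).$$
Let $G_j'$ be an $\alpha$-correlated copy of $G_j$, and let $z=\Phi^{-1}(\pi_j)$. Lemma C.1 and Borell's theorem give
$$5(\pi_j-\pi_{j-1})\ge\sum_h(1-\alpha^h)\|f_h\|_2^2=\mathbb P(G_j\in\mathcal A_j,\ G_j'\notin\mathcal A_j)\ge\mathbb P(\xi\le z<\xi').$$

The derivative of $\mathbb P(\xi\le z,\xi'\le z)$ in the correlation is the joint density at $(z,z)$. Integrating from $\alpha$ to $1$,
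$$\mathbb P(\xi\le z<\xi')=\frac{e^{-z^2/2}}{2\pi}\int_0^{\arccos\alpha}e^{-z^2\tan^2(\psi/2)/2}\,d\psi\ge\frac{c\,\phi(z)}{\max(\sqrt j,|z|)}.$$
For the inequality, note that $\arccos\alpha\ge1/\sqrt j$, and restrict the integral to $\psi\le1/\max(\sqrt j,|z|)$.

Let $q_j=\min(\pi_j,1-\pi_j)$ and $L_j=\log(1/q_j)$. Standard normal tail bounds give $\phi(z)\ge q_j|z|$ and $\phi(z)\ge cq_j\sqrt{L_j}$. Hence, for a universal $c_0\in(0,1)$,
$$\pi_j-\pi_{j-1}\ge c_0\,q_j\min\big(1,\sqrt{L_j/n'}\big).\tag{B.11}$$

**Summing the gains.** Let $t=n'-n$. If $t\le1$, the claim follows from $\pi_n(1-\pi_{n'})\le1/4$. Otherwise let $j_0=n+\lfloor t/2\rfloor$, and define a sequence $y_0,\dots,y_b$ as follows.

- If $\pi_{j_0}\ge1/2$, take $L_{j_0},L_{j_0+1},\dots,L_{n'}$.
- If $\pi_{j_0}<1/2$, take $L_{j_0},L_{j_0-1},\dots,L_n$.

In both cases the sequence is nondecreasing, $b\ge t/3$, $y_0\ge\log2$, and $\pi_n(1-\pi_{n'})\le e^{-y_b}$. Taking logarithms in (B.11) gives
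$$y_{i+1}\ge y_i+\frac{c_0}2\min\big(1,\sqrt{y_i/n'}\big).$$
If $y_b\ge n'$, we are done, because $n'\ge t^2/n'$. Otherwise the recursion and $y_i\ge\log2$ imply $\sqrt{y_{i+1}}\ge\sqrt{y_i}+c_0/(8\sqrt{n'})$ for every $i$. Thus $y_b\ge(c_0t/24)^2/n'$. ∎

### B.7 Proof of Corollary 4.8

Take $p=d$. The event $\{\ker G_n\cap\mathcal T=\emptyset\}$ is increasing and rotation invariant. Its complement is a projection of a Borel set, so it is Lebesgue measurable. Theorem 4.7 gives the bound with denominator $n'$.

The event that the row space of $G_j$ meets $\mathcal T$ is also measurable, increasing and invariant. That row space is a uniformly distributed $j$-dimensional subspace, so the event has probability $1-P_{d-j}$. For $n'<d$, apply Theorem 4.7 to the pair $(d-n',d-n)$ to get the denominator $d-n$. For $n'=d$ the claim holds because $P_d=1$. ∎

## Appendix C. Auxiliary Lemmas

The first lemma is where rotation invariance enters. It shows that an invariant Hermite polynomial cannot concentrate its degree on a few rows.

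**Lemma C.1.** Let $n\ge2$. Let $f(G_n)$ be square integrable, with $f(UG_n)=f(G_n)$ for every orthogonal $U$. Let $f_h$ be its Hermite component of degree $h$. Then
$$\mathbb E\,\mathrm{Var}(f\mid G_{n-1})\ge\sum_{h\ge1}\frac h{3h+2n}\|f_h\|_2^2.$$

*Proof.* We use the standard isometry between the Hermite space of degree $h$ and the symmetric tensors in $(\mathbb R^n\otimes\mathbb R^p)^{\otimes h}$ (Janson, 1997, Chapter 4). Under it, an orthogonal change of variables acts by its $h$-th tensor power. Conditional expectation given an orthogonal projection of $G_n$ acts by the $h$-th tensor power of that projection. Both preserve the degree. We may therefore assume that $f=f_h$ corresponds to a unit tensor $\tau$ fixed by every $(U\otimes I_p)^{\otimes h}$.

Decompose $\tau$ along the standard basis of $(\mathbb R^n)^{\otimes h}$. The squared norms of the pieces define a probability distribution on words in $[n]^h$. Let $N_i$ count the letter $i$ in a random word. Conditioning on $G_{n-1}$ deletes exactly the words that contain the letter $n$. The counts are exchangeable, because permutation matrices are orthogonal. So
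$$\mathbb E\,\mathrm{Var}(f\mid G_{n-1})=\mathbb P(N_n>0)=\mathbb P(N_1>0).$$
The counts sum to the constant $h$, so their pairwise covariances are nonpositive. With $\mu=h/n$,
$$\mathbb EN_1=\mu,\qquad\mathbb EN_1N_2\le\mu^2.\tag{C.1}$$

We now bound $\mathbb EN_1^2$. Let $e_{ij}$ be the $n\times n$ matrix units. Let $e_{ij}^{(a)}$ act on the $a$-th tensor factor, and put $E_{ij}=\sum_{a=1}^he_{ij}^{(a)}$. The operator $E_{ii}$ multiplies each word by $N_i$.

Invariance under rotations of the first two coordinates gives two identities. Differentiating at the identity gives $E_{12}\tau=E_{21}\tau$. Rotation by $\pi/4$ conjugates $e_{11}-e_{22}$ to $e_{12}+e_{21}$, so
$$\mathbb E(N_1-N_2)^2=\|(E_{11}-E_{22})\tau\|^2=\|(E_{12}+E_{21})\tau\|^2=4\|E_{12}\tau\|^2.\tag{C.2}$$

Next,
$$E_{12}^\top E_{12}=E_{22}+\sum_{a<b}\big(e_{21}^{(a)}e_{12}^{(b)}+e_{12}^{(a)}e_{21}^{(b)}\big).$$
The summand swaps the letters in positions $a$ and $b$ when they are $1$ and $2$ in some order, and it annihilates all other words. It is therefore at most $e_{11}^{(a)}e_{22}^{(b)}+e_{22}^{(a)}e_{11}^{(b)}$ in the positive semidefinite order. These projections sum to $E_{11}E_{22}$. Hence
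$$\|E_{12}\tau\|^2\le\mu+\mathbb EN_1N_2.$$

Substituting into (C.2) and using (C.1),
$$\mathbb EN_1^2\le2\mu+3\,\mathbb EN_1N_2\le2\mu+3\mu^2.$$
By Cauchy–Schwarz,
$$\mathbb P(N_1>0)\ge\frac{\mu^2}{\mathbb EN_1^2}\ge\frac\mu{2+3\mu}=\frac h{3h+2n}.\qquad∎$$

The second lemma uses the standard converse argument of channel coding (Verdú and Han, 1994).

**Lemma C.2.** For every $k$ and $x\ge0$,
$$\#\{l:\|v_l\|\le x\}\le4e^{4\sqrt{n_*}}(1+x^2)^{n_*/2}.$$
If $n>n_*$, then $\sum_l(1+\|v_l\|^2)^{-n/2}\le e^{Cn}$.

*Proof.* Let $B$ be the set being counted, and consider clients with $n_*$ points. Let $q$ be the density of $\mathcal N(X\theta_k^*,(1+x^2)I)$. Under $\mathbb P_l$ with $l\in B$,
$$\log\frac{p_l}q=\frac{n_*}2\log(1+x^2)+\frac{\|r_k\|^2}{2(1+x^2)}-\frac{\|\varepsilon\|^2}2.$$
Both $\|r_k\|^2/(1+\|v_l\|^2)$ and $\|\varepsilon\|^2$ have the $\chi^2_{n_*}$ distribution. By Chebyshev's inequality, with probability at least $3/4$,
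$$\log\frac{p_l}q\le\Gamma:=\frac{n_*}2\log(1+x^2)+4\sqrt{n_*}.$$
Since $a_l(n_*)\ge1/2$ for every $l$,
$$\frac{|B|}2\le\sum_{l\in B}\mathbb E_lw_l^*\le\frac{|B|}4+e^\Gamma\,\mathbb E_X\int q\sum_{l\in B}w_l^*\,dy\le\frac{|B|}4+e^\Gamma.$$
This proves the first claim.

For the second, group the indices by $e^i\le1+\|v_l\|^2<e^{i+1}$. The sum is at most
$$4e^{4\sqrt{n_*}+n_*/2}\sum_{i\ge0}e^{-i(n-n_*)/2}\le e^{Cn}.\qquad∎$$

## Appendix D. Details of the Examples

### D.1 Proof of Proposition 5.1

This is the normal approximation for a random Gaussian code; compare Polyanskiy, Poor and Verdú (2010). Let $q$ be the $\mathcal N(0,(1+s^2)I_n)$ density, and put $\iota=\log(p_k/q)$. Under $\mathbb P_k$, the variable $\iota$ is a sum of $n$ i.i.d. terms with mean $\mathsf I$ and variance $\mathsf V$.

For $l\ne k$, the vector $X\theta_l^*$ is independent of $(Y,X\theta_k^*)$. The conditional mean of $p_l/p_k$ given this pair is therefore $e^{-\iota}$. So for every $x>0$,
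$$1-a_k(n)\le\mathbb P_k(\iota<\log K+x)+e^{-x}.$$
Symmetry and the change of measure in Lemma C.2 give
$$a_k(n)\le\mathbb P_k(\iota>\log K-x)+e^{-x}.$$
Take $x=n^{1/4}$. The central limit theorem gives $a_k(n)\to\Phi(z)$, and monotonicity in $n$ then locates $n_*$.

For $z\ge3$, Proposition 3.2 gives $\limsup\rho_n\le6\sqrt{1-\Phi(3)}<1/4$. By (A.2), for every $y>0$,
$$\rho_n\ge y^2\big(1-a_k(n)-\mathbb P_k(|\zeta_k|<y\sqrt n)\big).$$
Since $\zeta_k/\sqrt n$ is asymptotically standard normal, the right side has a positive limit for small $y$. ∎

### D.2 Proof of Proposition 5.2

If the $j$-th nearest component is at Hamming distance $h$, then $\Delta_{k,j}^2=s^2h$ and $j\le\min(2^d,(d+1)^h)$.

Distances $h\le d/\log^3d$ contribute $O(d/\log^2d)$ to $\mathfrak d(1)$ and $\mathfrak d(2)$. For larger $h$, both denominators are $(1+o(1))\log d$. The numerator is at most $2d\log2$, with equality at $j=2^d$. Thus both quantities equal $(2+o(1))\,d/\log_2d$, and Theorem 4.6 applies. ∎
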